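# A polynomial approximation threshold for node-connectivity augmentation

Claude

*Autonomous unpublished manuscript*

---

Let $G=(V,E)$ be an undirected graph on $n$ nodes, and let $\kappa_G(u,v)$ be the largest number of internally disjoint $uv$-paths in $G$. In **Node-Connectivity Augmentation (Node-CA)** we are also given requirements $r(u,v)$, and we seek a smallest set $F$ of new edges, any edge being allowed, such that $\kappa_{G+F}(u,v)\ge r(u,v)$ for all $u,v$. Nutov proved that ratio $2^{\log^{1-\varepsilon}n}$ cannot be achieved unless NP has quasi-polynomial algorithms. We raise this threshold to a power of $n$. For every fixed $\varepsilon>0$, Node-CA has no $n^{1/4-\varepsilon}$-approximation algorithm unless NP = ZPP, and it has no $n^{1/100}$-approximation algorithm unless P = NP. Both results hold for $r(u,v)\in\{0,k\}$, where $k$ is part of the input, even if no pair lacks more than one path. The reductions start from 3SAT and do not use the PCP theorem. To control arbitrary new edges, we use random permutations that can be encoded by induced matchings and that obey nearly the same upper bounds on short walks as independent permutations.

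Categories and Subject Descriptors: F.2.2 [Nonnumerical Algorithms and Problems]; G.2.2 [Graph Theory]

Additional Key Words and Phrases: connectivity augmentation, node-connectivity, hardness of approximation, induced matchings

---

## 1. INTRODUCTION

### 1.1 Problem statement

For nodes $u,v$ of an undirected graph $G$, let $\kappa_G(u,v)$ be the largest number of internally disjoint $uv$-paths. The subject of this paper is the following problem.

**Node-Connectivity Augmentation (Node-CA):**

*Instance:* A graph $G=(V,E)$ with $n$ nodes, and integer requirements $r(u,v)\ge0$.

*Objective:* Add to $G$ a smallest edge set $F$ such that $\kappa_{G+F}(u,v)\ge r(u,v)$ for all $u,v\in V$.

Every pair of nodes may be joined at unit cost. This freedom usually makes network design much easier. With it, the edge-connectivity version is in P [Frank 1992], and the element-connectivity version admits ratio $7/4$ [Nutov 2009], later improved to $3/2$ [Nutov 2020]. Increasing the node-connectivity of the entire graph by one is also in P [Végh 2011].

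For Node-CA with maximum requirement $k$, the ratios $O(k\ln n)$ and $O(k\ln^2k)$ were obtained in [Kortsarz and Nutov 2008] and [Nutov 2012]. On the negative side, [Nutov 2009] used a reduction from Min-Rep to exclude ratio $2^{\log^{1-\varepsilon}n}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. This leaves open whether the problem admits ratio $n^{o(1)}$.

We write $\mathrm{opt}$ for the optimal value, and $[t]_+=\max\{t,0\}$. Logarithms denoted by $\log$ are binary.

### 1.2 Our results

Call an instance *elementary* if $G$ is simple, $r(u,v)\in\{0,k\}$ for some $k$, and $\kappa_G(u,v)\ge k-1$ whenever $r(u,v)=k$.

**THEOREM 1.1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm that maps a 3CNF formula $\varphi$ to an elementary instance of Node-CA such that:*

- *if $\varphi$ is satisfiable, then always $\mathrm{opt}\le n^{3/4+\varepsilon}$;*
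- *otherwise, $\mathrm{opt}\ge n^{1-\varepsilon}$ with probability at least $2/3$.*

*Consequently, for every fixed $\varepsilon>0$, Node-CA has no $n^{1/4-\varepsilon}$-approximation algorithm, even on elementary instances, unless NP = ZPP.*

A simpler version of the reduction is deterministic.

**THEOREM 1.2.** *Node-CA has no $n^{1/100}$-approximation algorithm, even on elementary instances, unless P = NP.*

Theorem 1.2 improves both the threshold and the assumption of [Nutov 2009]. That paper notes that a threshold with exponent $\delta$ for Min-Rep with the star property would give exponent $\delta/2$ for Node-CA. Since Min-Rep admits ratio $\tilde O(n^{1/3})$ [Charikar et al. 2011], that conversion cannot give an exponent above $1/6$.

Here is the idea of the reductions. Each pair with a positive requirement simulates a small program. The program reads a long string of truth assignments, tests each assignment on one clause, and maintains two hash values of the string under independent keys. Every step needs a new edge, but this edge depends on only one of the keys, so many pairs can share it. We show that if few edges are added, then most pairs can read only strings from one short list. For an unsatisfiable formula, these strings fail the tests.

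A solution may also add edges that jump between unrelated parts of the programs. This is especially hard to control when the programs share almost all of their nodes, as they do in Theorem 1.1. Our tool is the following family of permutations.

**DEFINITION 1.1.** *Let $m,q\ge2$ be integers and let $b=q^m$. A digit is an element of $\mathbb Z_q^m$, and $\Omega$ is the additive group of sequences of $m$ digits, so $|\Omega|=b^m$. A permutation $R$ of $\Omega$ is triangular if there are functions $f_1,\dots,f_m$ such that*
$$R(v)_j=v_j+f_j(v_1,\dots,v_{j-1})\qquad(1\le j\le m).$$

The triangular permutations form a group $\Gamma$ that contains all translations. In a uniformly random member of $\Gamma$, all the values of the functions $f_j$ are independent uniform digits.

**THEOREM 1.3.** *Fix $m\ge2$ and $s\ge0$, and let $q$ be sufficiently large.*

(i) *There are $b^5$ bipartite graphs $H_t$ between two copies of $\Omega$, and for every $R\in\Gamma$ a coloring $\mathrm{tag}_R$ of $\Omega$ by their indices, with the following property. If $\mathrm{tag}_R(v)=\mathrm{tag}_R(v')=t$, then $(v,R(v'))$ is an edge of $H_t$ exactly when $v=v'$. The graphs and each coloring can be computed in time polynomial in $|\Omega|$.*

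(ii) *Let $S_1,\dots,S_s$ be taken, with repetitions allowed, from a family of independent uniformly random members of $\Gamma$. Let $A_0,\dots,A_s$ be fixed finite sets, in which every element $a$ is assigned two points $a^-,a^+\in\Omega$. With probability $1-O(1/b)$, the number of tuples $(a_0,\dots,a_s)\in A_0\times\dots\times A_s$ with $S_i(a_{i-1}^+)=a_i^-$ for all $i$ is at most*
$$b^{2s^2}\,|\Omega|^{-s}\prod_{i=0}^s|A_i|.$$

Part (i) splits every triangular permutation into few induced matchings of fixed graphs. In part (ii), $|\Omega|^{-s}\prod|A_i|$ is the expected number of tuples when there are no repetitions. Thus repetitions cost only a factor $|\Omega|^{2s^2/m}$.

The proofs of Theorems 1.3, 1.2 and 1.1 occupy Sections 2, 3 and 4, in this order. Section 5 lists some questions.

### 1.3 Related work

*Min-cost problems:* Node-CA is the case of $\{0,1\}$-costs of the node-connectivity Generalized Steiner Network problem, so our thresholds apply to that problem too. It admits ratio $O(k^3\log n)$ [Chuzhoy and Khanna 2012], and the threshold $2^{\log^{1-\varepsilon}n}$ for it is due to [Kortsarz et al. 2004]. Thresholds polynomial in $k$ appear in [Chakraborty et al. 2008; Laekhanukit 2014; Manurangsi 2019], the last with exponent $1/5$. These concern small values of $k$ and are not polynomial in $n$; in our instances $k$ is close to $n$. Min-cost augmentation of selected pairs when the entire graph is $(k-1)$-connected was recently studied in [Long et al. 2026]. We do not claim that our graphs have this property.

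*Sources of the techniques:* Restricting a pair to a chosen subgraph by giving it many common neighbors follows [Kortsarz et al. 2004; Nutov 2009]. Simulating directed paths by undirected node-connectivity follows [Lando and Nutov 2009].

Creating a gap by showing that a small solution encodes few candidate witnesses goes back to [Umans 1999]. Hashing and list recovery serve related purposes for monotone circuits in [Marx 2013; Guruswami et al. 2026; Lin and Zheng 2026]. As in recent direct reductions from 3SAT to the closest vector problem, we work over an alphabet so large that losses polynomial in the formula size are negligible.

Theorem 1.3(i) applies, digit by digit, the convexity argument of [Behrend 1946] that underlies the induced matching constructions of [Ruzsa and Szemerédi 1978; Alon et al. 2012]. We also use classical rearrangeable networks [Beneš 1965].

## 2. PROOF OF THEOREM 1.3

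For part (i), represent digits by vectors in $\{0,\dots,q-1\}^m$, and let $z_j=R(v)_j-v_j$, computed over the integers. For every $j$, let $\mathrm{tag}_R(v)$ record the set of negative coordinates of $z_j$ and the two numbers $\|z_j\|^2$ and $\langle v_j,z_j\rangle$. The number of tags is at most $(2^{m+1}m^2q^4)^m\le b^5$. Put $(v,w)$ in $H_t$ if, for every $j$, $\|w_j-v_j\|^2$ is the squared norm recorded in $t$.

Clearly $(v,R(v))\in H_t$ for $t=\mathrm{tag}_R(v)$. Suppose that $v'\ne v$ has the same tag, and let $j$ be the first digit in which they differ. By triangularity, $z_j\equiv z'_j\pmod q$. The signs agree as well, so $z_j=z'_j$. The recorded inner products now give $\langle v'_j-v_j,z_j\rangle=0$, and therefore
$$\|R(v')_j-v_j\|^2=\|v'_j-v_j\|^2+\|z_j\|^2>\|z_j\|^2 .$$
Hence $(v,R(v'))\notin H_t$.

Part (ii) is trivial for $s=0$. For $s\ge1$ we prove a cyclic version. Call $(a_1,\dots,a_s)\in A_1\times\dots\times A_s$ *$l$-closed* if $S_i(a_i^+)$ and $a_{i+1}^-$ agree in their first $l$ digits for every $i$, with indices taken modulo $s$.

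**LEMMA 2.1.** *For $0\le l\le m$, with probability $1-O(1/b)$ there are at most $b^{2s^2-ls}\prod_{i=1}^s|A_i|$ tuples that are $l$-closed.*

**PROOF.** Let $U=\prod|A_i|$. If no permutation is repeated, then the expected number of $l$-closed tuples is $b^{-ls}U$, and Markov's inequality suffices. This covers $s=1$. We continue by induction on $s$, and assume that there is a repetition.

The *depth* of a tuple is the largest $j$ for which there are $i<i'$ such that $S_i,S_{i'}$ are the same member of the family and $a_i^+,a_{i'}^+$ agree in their first $j$ digits. The depth does not depend on the random choices. Let $B_j$ count the $j$-closed tuples of depth at least $j$.

For such a tuple, the four points $S_i(a_i^+)$, $S_{i'}(a_{i'}^+)$, $a_{i+1}^-$, $a_{i'+1}^-$ agree in their first $j$ digits. So the tuple splits into two shorter $j$-closed tuples, $(a_{i+1},\dots,a_{i'})$ and $(a_{i'+1},\dots,a_i)$. By induction, with probability $1-O(1/b)$,
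$$B_j\le s^2\,b^{2(s-1)^2+2-js}\,U\qquad\text{for all }j\le l. \tag{1}$$

For $j<l$, let $Y_j$ count the $l$-closed tuples of depth exactly $j$. Condition on the functions $f_1,\dots,f_j$ of all the permutations; this determines $B_j$. For a tuple of depth $j$, the conditions on digits $j+2,\dots,l$ prescribe $s(l-j-1)$ distinct values of the remaining functions. Hence the conditional expectation of $Y_j$ is at most $B_jb^{-s(l-j-1)}$. With probability at least $1-1/b$, $Y_j$ is at most $b$ times this bound.

The number of $l$-closed tuples is $B_l+\sum_{j<l}Y_j$. By (1), with probability $1-O(1/b)$ it is at most
$$(m+1)s^2\,b^{s+1}\,b^{2(s-1)^2+2-ls}\,U\le b^{2s^2-3s+6-ls}\,U .$$
Since $s\ge2$, the lemma follows. □

To deduce part (ii), replace $A_s$ and $A_0$ by the single set $A_s\times A_0$, with $(a_s,a_0)^-=a_s^-$ and $(a_s,a_0)^+=a_0^+$. Then apply Lemma 2.1 with $l=m$.

## 3. PROOF OF THEOREM 1.2

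Sections 3.1–3.3 are common to both reductions.

### 3.1 From augmenting paths to Node-CA

Let $H$ be a bipartite graph with sides $P,Q$, and let $D$ be a set of *demands*. Each $d\in D$ has sets $P_d\subseteq P$ and $Q_d\subseteq Q$, all of the same size $\nu$. It also has a matching $M_d$ of $H$ between $P_d$ and $Q_d$ that misses exactly two of their nodes, $s'_d\in P_d$ and $t'_d\in Q_d$.

To obtain $G$, add to $H$ two nodes $s_d,t_d$ for every $d$. Then join $s_d$ to all other nodes outside $Q_d\cup\{t_d\}$, and join $t_d$ to all other nodes outside $P_d\cup\{s_d\}$. Let $r(s_d,t_d)=k=n-2-\nu$, and let all other requirements be zero.

**LEMMA 3.1.** *The instance is elementary. If no edge of $F$ is incident to $s_d$ or $t_d$, then $F$ meets the requirement of $d$ exactly when the edges of $H+F$ between $P_d$ and $Q_d$ contain an $M_d$-augmenting path.*

**PROOF.** The nodes $s_d,t_d$ have $n-2-2\nu$ common neighbors, and each gives a path of length 2. Every path that avoids the common neighbors contains an edge between $P_d$ and $Q_d$. Conversely, each such edge gives a path of length 3. Thus $\kappa_{G+F}(s_d,t_d)$ equals $n-2-2\nu$ plus the maximum size of a matching between $P_d$ and $Q_d$. Since $|M_d|=\nu-1$, both statements follow. □

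In our constructions every node is either *shared* or *private* to one demand. The nodes $s_d,t_d,s'_d,t'_d$ are private to $d$, and $P_d\cup Q_d$ contains no private node of another demand. A set $F$ touches the private nodes of at most $2|F|$ demands. For every other demand, an edge of $F$ matters only if it joins a shared node of $P$, its *tail*, to a shared node of $Q$, its *head*.

### 3.2 The programs

Let $\varphi$ be a 3CNF formula. After adding variables and repeating clauses, it has $N$ variables and $N$ clauses, where $N$ is a large power of 2. Let $K=N^C$, where $C$ is a large constant that is chosen last.

We write $f\lesssim g$ if $f\le N^{O(1)}g$, with an exponent that does not depend on $C$. Thus if $f\lesssim K^{-\delta}$, where $\delta>0$ does not depend on $C$, then $f=o(1)$ once $C$ is large enough.

*Tests.* Let $\ell=2CN^3$. We read a binary string of length $\ell$ as a sequence of $2CN^2$ truth assignments, called *rounds*. A *test* specifies one clause for each round. A string *passes* the test if every round satisfies its clause.

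A random test consists of $2C$ independent blocks of $N^2$ rounds. Within a block the clauses are uniform and pairwise independent. Affine functions over the field of order $N^2$ give such a block from a sample space of size $N^4$.

Suppose that $\varphi$ is unsatisfiable, and fix a string. The number of failing rounds in a block has mean at least $N$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $1/N$. Therefore
$$\Pr[\text{a fixed string passes}]\le K^{-2}. \tag{2}$$

*Hash functions.* Let $X$ be a set of $K$ *keys*, and let $\Sigma=\{0,1\}^{\log\sigma}$, where $\sigma\le K^2$ is a power of 2. A *hash family* consists of permutations $\tau_{z,j,\beta}$ of $\Sigma$, for $z\in X$, $1\le j\le\ell$ and $\beta\in\{0,1\}$. The empty string has hash value $0$ under every key, and
$$h_z(c\beta)=\tau_{z,|c|+1,\beta}(h_z(c)).$$

**DEFINITION 3.1.** *A hash family is $(\theta,B,M)$-spreading if every set $\mathcal C$ of at most $M$ strings of equal length satisfies*
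$$\sum_{z\in X}\sum_{h\in\Sigma}\big[\,|\{c\in\mathcal C:h_z(c)=h\}|-\theta\,\big]_+\le B|\mathcal C| .$$

*States and wires.* Two keys $x,y$ and a test define a program with $T=2\ell+2\log\sigma+1\le N^4$ steps. A *state* of a step consists of two *registers* with values in $\Sigma$, and a *control* $\gamma\in\{0,1\}^2$ made of a stored bit and a flag. At odd steps the first register and the key $x$ are *active*. At even steps the second register and the key $y$ are active. The other register is *passive*.

A state of step $i<T$ moves to a state of step $i+1$ by choosing a bit $\beta$, as follows.

- If $i=2j-1\le2\ell$, apply $\tau_{x,j,\beta}$ to the active register and store $\beta$. Raise the flag if the value $\beta$, as the $j$th bit of the string, satisfies the clause of its round.
- If $i=2j\le2\ell$, then $\beta$ must equal the stored bit. Apply $\tau_{y,j,\beta}$ to the active register and clear the stored bit. If bit $j$ ends a round, then the move also requires a raised flag, and it lowers the flag.
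- If $i\in\{2\ell+2j-1,\,2\ell+2j\}$ with $j\ge1$, add $\beta$ modulo 2 to coordinate $j$ of the active register.

The allowed moves are called *wires*. The *start state* and the *final state* are the all-zero states of steps $1$ and $T$. A *run* is a walk along wires from the start state. A run reaches step $2\ell+1$ exactly when it reads a string that passes the test. The remaining steps let it clear the registers.

Whether a move is allowed depends only on $(i,\gamma,\beta)$. For each such triple the moves form an injective map. So at most 2 wires leave a state, and at most 8 enter it.

*Sites.* A *demand* consists of keys $x,y$, a test, and, for every step $i$ and every $h\in\Sigma$, a permutation $\Psi_{i,h}$ of $\Sigma\times\{0,1\}^2$, called a *mask*. A state of step $i$ with active register $h$, passive register $h'$ and control $\gamma$ *sits at the site*
$$(i,\,h,\,\Psi_{i,h}(h',\gamma)).$$
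This is a bijection between states and sites, so we may view wires as joining sites. The $4\sigma$ sites with given $i$ and $h$ form a *column*. A move never changes the passive register. Hence:

(∗) *A wire ends in the column given by the passive register of the state at which it begins.*

In a random demand, $x$, $y$, the test, and the collection of masks are independent, and $x,y$ are uniform. In both reductions the masks are at least pairwise independent, and each mask sends any given point to a uniform point.

### 3.3 Few open sites allow few strings

Let $\mathcal O$ be a set of pairs (key, site). We always assume that it contains all pairs whose site is in column $0$ of step 1. A site $a$ is *open* for a demand if $(z,a)\in\mathcal O$, where $z$ is the key active at the step of $a$. A run is *open* if all its wires begin at open sites.

**LEMMA 3.2.** *If $\varphi$ is satisfiable, then there is a set $\mathcal O$ with $|\mathcal O|\le4\sigma KT$ such that every demand has an open run to the final state.*

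**PROOF.** Let every demand read the same satisfying assignment in all rounds, and then clear its registers. Along these runs, the active register depends only on the step and on the active key. So it suffices to open one column for every step and key. □

**LEMMA 3.3.** *Suppose that $\varphi$ is unsatisfiable, that the hash family is $(\theta,B,M)$-spreading with $M$ even, and that $|\mathcal O|\le4\sigma KL$. Let $\Lambda=\theta L+BM/K$. Then for $0\le j\le\ell$ there is a set $\mathcal C_j$ of at most $M$ strings of length $j$, not depending on the demand, such that the following holds with probability at least $1-4\ell\Lambda^2/M-M/K^2$:*

*No open run reaches step $2\ell+1$, and every open run that reaches step $2j+1$ has by then read a string of $\mathcal C_j$.*

**PROOF.** Let $w_i(z,h)$ be the fraction of sites $a$ in column $(i,h)$ with $(z,a)\in\mathcal O$. Then $0\le w_i\le1$ and $\sum_{z,h}w_i(z,h)\le KL$.

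Let $\mathcal C_0$ consist of the empty string. Given $\mathcal C_{j-1}$, define for $c\in\mathcal C_{j-1}$
$$\alpha_c=\frac1K\sum_z w_{2j-1}(z,h_z(c)),\qquad \alpha'_c=\frac1K\sum_z w_{2j}(z,h_z(c)).$$
By Definition 3.1,
$$\sum_c\alpha_c\le\Lambda,\qquad\sum_c\alpha'_c\le\Lambda . \tag{3}$$
Keep the $M/2$ strings with the largest $\alpha_c$, or all the strings if there are fewer. Let $\mathcal C_j$ consist of their one-bit extensions. Every discarded string has $\alpha_c\le2\Lambda/M$.

Fix the keys and the test, and consider the run that reads $c\beta$, if it reaches step $2j$. Its sites at steps $2j-1$ and $2j$ are independent, and uniform in the columns $h_x(c)$ and $h_y(c)$. Now average over the independent keys $x,y$. The probability that both sites exist and are open is at most $\alpha_c\alpha'_c$. Summing over discarded strings $c$ and bits $\beta$ gives at most $4\Lambda^2/M$.

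If none of these events occurs for any $j$, then the second assertion follows by induction on $j$. By (2), the probability that some string of $\mathcal C_\ell$ passes the test is at most $M/K^2$. This gives the first assertion. □

A *candidate wire* is a wire leaving step $2j-1$ or $2j$ on the run that reads $c\beta$, for some $j\le\ell$, $c\in\mathcal C_{j-1}$ and $\beta$. As moves between states, the candidate wires are determined by the keys and the test. There are $\lesssim M$ of them. A candidate wire is *live* if it begins at an open site. Under the conclusion of Lemma 3.3, every wire of an open run is live.

### 3.4 The deterministic reduction

Let $C$ be a multiple of 10, let $M=K^{1/2}$, and let $X=\Sigma$ be the field of order $K$. Put $\tau_{z,j,\beta}(h)=h+\beta z^j$. Two distinct strings of equal length collide under at most $\ell$ keys, so this family is $(1,\ell M,M)$-spreading.

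Identify $\Sigma\times\{0,1\}^2$ with the field of order $4K$. Each mask is an affine map with uniform coefficients, except that slope 0 is replaced by 1. We take the masks 3-wise independent, from a sample space of size $(4K)^6$. Two given states then sit at two given distinct sites with probability $O(K^{-2})$. For three distinct sites that are not all in one column, the probability is $O(K^{-3})$.

Let $D$ be the entire sample space of demands, so $|D|=4^6K^{16}$. For every key $z$ and site $a$, create shared nodes $p(z,a)\in P$ and $q(z,a)\in Q$. A demand $d$ uses these two nodes when $z$ is its active key at the step of $a$; we then call them $p(a)$ and $q(a)$. It also has private nodes $p_d(a)\in P$ and $q_d(a)\in Q$ for every site $a$. Its edges in $H$ are:

- the edges $q(a)p_d(a)$ and $q_d(a)p(a)$ for all $a$, which form $M_d$;
- an edge $p_d(a)q_d(a')$ for every wire from $a$ to $a'$;
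- the edge $s'_dq(a)$ for the start site $a$, and the edge $p(a)t'_d$ for the final site $a$.

Apply Lemma 3.1. We have $n\lesssim K^{18}$, so $n\le K^{19}$.

Call an edge $p(z,a)q(z,a)$ a *loop*. If $\varphi$ is satisfiable, add the loops of all pairs in the set of Lemma 3.2. Every open run to the final state becomes an augmenting path, so $\mathrm{opt}\le4TK^2$.

Now let $\varphi$ be unsatisfiable, and let $|F|\le K^{11/5}$. Let $\mathcal O$ consist of the pairs whose loops are in $F$, together with the mandatory pairs of step 1. Lemma 3.3 applies with $L=K^{1/5}$, and its failure probability is $\lesssim K^{-1/10}$.

Let $F_d$ be the set of edges of $F$ between shared nodes of $P_d$ and $Q_d$, viewed as pairs of sites. It depends only on the keys, and its expected size is at most $|F|/K$. So $|F_d|\le10K^{6/5}$ with probability at least $9/10$.

Suppose that $F$ touches no private node of $d$. An augmenting path then alternates between wires and edges of $F_d$. Under the conclusion of Lemma 3.3, it uses an edge that is not a loop. The first such edge goes from the end $a_0$ of a candidate wire to a site $a_1\ne a_0$. The next wire goes from $a_1$ to a site $a_2$, which is the final site or the tail of an edge of $F_d$. We bound the probability of this configuration for a fixed test and fixed keys with $|F_d|\le10K^{6/5}$.

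- Let $a_2\ne a_0$ be a tail. Fix the candidate wire and the two edges. By (∗), there are at most 4 choices for the state at $a_1$, and then at most 2 for the state at $a_2$. The total probability is $\lesssim M|F_d|^2K^{-3}\lesssim K^{-1/10}$.
- Let $a_2$ be $a_0$ or the final site. Fix the candidate wire and the first edge. Again there are at most 4 choices for the state at $a_1$. The total probability is $\lesssim M|F_d|K^{-2}\lesssim K^{-3/10}$.

So $F$ satisfies at most $(1/10+o(1))|D|+2|F|<|D|$ demands. Hence $\mathrm{opt}>K^{11/5}$. For large $C$, the ratio between the two cases exceeds $K^{19/100}\ge n^{1/100}$, which proves Theorem 1.2.

## 4. PROOF OF THEOREM 1.1

We shrink the preceding construction in three ways. Different keys use the same nodes, wires are made of shared nodes, and the demands are sampled.

Fix an integer $J\ge\max\{4,1/\varepsilon\}$, let $m=32J^3$, and let $C$ be a large multiple of $m^2$. Put
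$$\eta=K^{-2/J},\qquad\sigma=K^2/2,\qquad M=\eta K^2,\qquad q=K^{4/m^2}.$$
Then $b=K^{4/m}$. Also, $|\Omega|=K^4=4\sigma^2$ is the number of sites of a step. Identify the key set $X$ with a subset of $\Omega$.

### 4.1 Two random objects

Choose all the permutations $\tau_{z,j,\beta}$ independently and uniformly.

**LEMMA 4.1.** *With probability $1-o(1)$, the hash family is $(\theta,B,M)$-spreading with $\theta=2^J-1$ and $B\lesssim1$.*

**PROOF.** A *class* of $\mathcal C$ is a nonempty set $\{c\in\mathcal C:h_z(c)=h\}$, indexed by $(z,h)$. For $0\le g\le J$, let $\theta_g=2^g-1$, and let $E_g(\mathcal C)$ be the sum of $[\text{size}-\theta_g]_+$ over the classes. At most $E_g(\mathcal C)$ classes have size above $\theta_g$, and $E_0(\mathcal C)=K|\mathcal C|$.

Let $\mathcal C$ be a nonempty set of at most $M$ strings of length $j$, and let $\mathcal C^\beta=\{c:c\beta\in\mathcal C\}$. Each class of $\mathcal C$ comes from one class of $\mathcal C^0$, from one class of $\mathcal C^1$, or from a *merge* of one of each. For $g\ge1$, a merge increases $E_g$ by at most $\theta_g$. It does not increase $E_g$ unless one of the merged classes has size above $\theta_{g-1}$.

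Fix $\beta$, and condition on all permutations other than $\tau_{z,j,\beta}$, $z\in X$. Any $t$ given classes of $\mathcal C^\beta$ all merge with probability at most $(M/\sigma)^t=(2\eta)^t$. Write $E=E_{g-1}(\mathcal C^\beta)$. The probability that at least $t$ classes of $\mathcal C^\beta$ of size above $\theta_{g-1}$ merge is at most $(2e\eta E/t)^t$. For $t\ge11\eta E$, this is at most $2^{-t}$.

Take $t=\lceil11\eta E+3\ell|\mathcal C|\rceil$. For each length, there are at most $2^{\ell s}$ sets $\mathcal C$ of size $s$. By a union bound, with probability $1-o(1)$, all $\mathcal C$ and all $1\le g\le J$ satisfy
$$E_g(\mathcal C)\le\sum_{\beta}\Big(E_g(\mathcal C^\beta)+\theta\big(11\eta E_{g-1}(\mathcal C^\beta)+3\ell|\mathcal C|\big)\Big).$$

Let $e_g$ be the maximum of $E_g(\mathcal C)/|\mathcal C|$ over all these sets and the set consisting of the empty string. Since $|\mathcal C^0|+|\mathcal C^1|=|\mathcal C|$, induction on the length gives $e_g\le\ell\theta(11\eta e_{g-1}+6\ell)$. As $e_0=K$, we get $e_J\lesssim\eta^JK+1\lesssim1$. □

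Next, for every key $z$ choose an independent uniform bijection
$$\Pi_z:\Sigma\times(\Sigma\times\{0,1\}^2)\to\Omega .$$
For a site $a=(i,h,\mu)$ we write $\Pi_z(a)=\Pi_z(h,\mu)$. Let $\Omega_{z,h}$ be the image of column $h$ under $\Pi_z$, and let $\rho=20\log K$.

**LEMMA 4.2.** *With probability $1-o(1)$, every $Z\subseteq\Omega$ and every $\omega:X\times\Sigma\to[0,1]$ of total weight at most $\sigma$ satisfy*
$$\sum_{z,h}\omega(z,h)\,|\Omega_{z,h}\cap Z|\le\rho(\sigma+2|Z|).$$

**PROOF.** For nonempty $Y\subseteq X\times\Sigma$ and $Z\subseteq\Omega$, let $I(Y,Z)=\sum_{(z,h)\in Y}|\Omega_{z,h}\cap Z|$. Any $t$ given incidences all occur with probability at most $(e/\sigma)^t$; this follows from $u(u-1)\cdots(u-t+1)\ge(u/e)^t$ for $t\le u$. Hence
$$\Pr[I(Y,Z)\ge t]\le\big(e^2|Y||Z|/(t\sigma)\big)^t.$$
For $t\ge\rho(|Y|+|Z|+|Y||Z|/\sigma)$, this is at most $2^{-t}\le K^{-20(|Y|+|Z|)}$. There are at most $K^{4(|Y|+|Z|)}$ pairs of sets with given sizes. So with probability $1-o(1)$, all $Y,Z$ satisfy
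$$I(Y,Z)\le\rho\big(|Y|+|Z|+|Y||Z|/\sigma\big).$$
Apply this to the level sets $Y=\{\omega>t\}$ and integrate over $t\in[0,1]$. □

### 4.2 The construction

For every allowed triple $(i,\gamma,\beta)$ we create a *network* of shared nodes with $2m$ layers. Odd layers belong to $Q$, and even layers to $P$. Layers $2,\dots,2m-1$ are *inner*.

A *label* is a pair consisting of a digit and a tag from Theorem 1.3(i). A layer has one node for every triple (position in $\Omega$, incoming label, outgoing label), so it has $b^{12}$ nodes at each position. A node at position $v$ is adjacent to a node at position $w$ of the next layer if two conditions hold:

- the outgoing label of the first is the incoming label of the second;
- $(v,w)\in H_t$, where $t$ is the tag of this label.

These are all the edges of $H$ between shared nodes.

In a random demand the masks are now independent uniform permutations. The demand also chooses an independent uniform $R_l\in\Gamma$ for every inner layer $l$ of every network. We let $R_1$ and $R_{2m}$ be the identity.

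Each wire is drawn as a path through the network of its triple. Let the wire go from $a$ to $a'$, and let $z,z'$ be the keys active at these two sites. Its path will start at position $\Pi_z(a)+z$ and end at position $\Pi_{z'}(a')$. Within one network this defines a partial injection of $\Omega$, which we extend to a permutation $\pi$.

By the classical construction [Beneš 1965], $\pi$ is a composition of $2m-1$ permutations that change only digit $1,2,\dots,m,\dots,2,1$, respectively. To see this, form the $b$-regular bipartite multigraph that joins, for each $v$, the last $m-1$ digits of $v$ to those of $\pi(v)$. Properly color its edges by the $b$ digits. First replace the first digit by the color, then treat each color by induction, and finally correct the first digit.

This gives each wire *hidden positions* $\xi_1,\dots,\xi_{2m}$, which we compute without looking at the $R_l$. The actual position of the wire in layer $l$ is $v_l=R_l(\xi_l)$. If $g=\xi_{l+1}-\xi_l$, then $v_{l+1}=R^g(v_l)$, where
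$$R^g(v)=R_{l+1}\big(R_l^{-1}(v)+g\big)$$
is triangular. The label of this move consists of the one digit of $g$ that may be nonzero, and of $\mathrm{tag}_{R^g}(v_l)$. The positions and labels determine the nodes of the wire, with a fixed dummy label at each end.

No edge of $H$ joins two different wires of the same demand. Indeed, such an edge would force the two moves to have the same label. They would then have the same map $R^g$ and the same tag, and by Theorem 1.3(i) the same position.

Let $P_d\cup Q_d$ consist of the nodes of all wires of $d$, together with $s'_d$ and $t'_d$. Join $s'_d$ to the first node of every wire that leaves the start state. Join $t'_d$ to the last node of every wire that enters the final state. Let $M_d$ be the union of the perfect matchings of the wires. The size of $P_d$ does not depend on $d$.

Let $D$ consist of $K^4$ independent demands, and apply Lemma 3.1. Then $K^4\le n\lesssim b^{12}K^4$, so $n\le K^{4+1/J}$.

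Let $a$ be a site of step $i$. A *loop of $(z,a)$* is a new edge with its tail at position $\Pi_z(a)$ in the last layer of a network of step $i-1$, and its head at position $\Pi_z(a)+z$ in the first layer of a network of step $i$. Each pair $(z,a)$ has at most $64b^{24}$ loops. An edge is a loop of at most one pair, because the difference of its positions determines $z$.

If $\varphi$ is satisfiable, add all loops of the pairs given by Lemma 3.2. Every demand then has an augmenting path. Thus, for all outcomes of the random choices,
$$\mathrm{opt}\lesssim b^{24}K^3,\qquad\text{and hence}\qquad\mathrm{opt}\le K^{3+1/J}. \tag{4}$$

### 4.3 Unsatisfiable formulas

**LEMMA 4.3.** *Let $\varphi$ be unsatisfiable, and assume the conclusions of Lemmas 4.1 and 4.2. Let $F$ be a fixed set of at most $\eta K^4$ edges between shared nodes. Then a random demand has an augmenting path in $H+F$ with probability at most $1/2$.*

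We first deduce Theorem 1.1. There are $2^{O(\eta K^4\log K)}$ such sets $F$. For each of them, Hoeffding's inequality shows that more than $3/4$ of the demands have augmenting paths with probability at most $e^{-K^4/8}$. So with probability $1-o(1)$ this happens for no $F$. A set of at most $\eta K^4$ edges touches the private nodes of at most $2\eta K^4$ demands. Hence $\mathrm{opt}>\eta K^4=K^{4-2/J}$.

Together with (4) and $K^4\le n\le K^{4+1/J}$, this gives the two bounds of the theorem. The error is one-sided. An $n^{1/4-3\varepsilon}$-approximation algorithm would therefore put 3SAT in coRP, which implies NP = ZPP.

It remains to prove Lemma 4.3. Orient the edges of $F$ from $P$ to $Q$, and ignore edges inside one side. Given the keys, we identify an end of an edge that lies in a first or last layer with the site that corresponds to its position. The other ends are *inner*.

An edge whose tail and head are the same site is a *loop*. Let $\mathcal O$ consist of the pairs that have a loop in $F$, together with the mandatory pairs of step 1. Then $|\mathcal O|\le\eta K^4+2K^3$. Lemma 3.3 applies with $\Lambda\lesssim\eta K$, and its failure probability is $\lesssim\eta$.

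A site is *heavy* if it is the head of more than $K^3$ edges, and *light* otherwise. There are at most $\eta K$ heavy sites. A *stop site* is a site that is open, heavy or final.

A *route* is a sequence $W_0,e_1,W_1,\dots,e_j,W_j$ of wires and edges of $F$ such that:

- $W_0$ leaves the start state, and $W_j$ enters the final state;
- the tail of $e_i$ is the end site of $W_{i-1}$, or it is inner and has the layer and position of a node of $W_{i-1}$;
- the head of $e_i$ is the beginning site of $W_i$, or it is inner and has the layer and position of a node of $W_i$.

The wires are disjoint paths with no edges of $H$ between them, so every augmenting path gives a route. We will show that a route is unlikely to exist. The first step is to bound the number of edges by which a route can leave an open run.

**CLAIM 4.4.** *The expected number of live wires is $\lesssim K$. Moreover, one can declare some wires crowded, depending only on their step, their bit, their end site and the keys, so that:*

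(a) *with probability $1-o(1)$, no live wire is crowded or ends at a heavy site;*

(b) *the expected number of pairs $(W,e)$, where $W$ is live and not crowded and the tail of $e\in F$ is the end site of $W$, is $\lesssim\eta K$.*

**PROOF.** Fix a step $i\le2\ell$ and a bit $\beta$, and let $j=\lceil i/2\rceil$. Each $c\in\mathcal C_{j-1}$ gives at most one candidate wire that leaves step $i$ with bit $\beta$. In the notation of (3), put $(c^*,p_c)=(c,\alpha_c)$ if $i$ is odd, and $(c^*,p_c)=(c\beta,\alpha'_c)$ if $i$ is even. Define
$$\omega(z,h)=\sum_{c:\ h_z(c^*)=h}p_c .$$

Let $z$ be the key active at step $i+1$. The wire of $c$ ends in column $h_z(c^*)$. Given the keys and the test, its two sites are independent and uniform in their columns. The fraction of open sites in its first column depends only on the other key, and has mean $p_c$. So for given $z,h,\mu$, the expected number of these live wires with key $z$ at step $i+1$ and end site $(i+1,h,\mu)$ is at most
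$$\frac{\omega(z,h)}{4\sigma K}. \tag{5}$$

By (3), $\omega\le\Lambda$ and $\sum\omega\le K\Lambda\le\sigma$. Thus the expected number of these live wires is at most $\Lambda$. The expected number that end at heavy sites is at most $\eta K\Lambda/(4\sigma)\lesssim\eta^2$.

Apply Definition 3.1 to the sets $\{c^*:p_c>t\}$ and integrate over $t\in[0,1]$. By convexity, $\sum_{z,h}[\omega(z,h)-\theta]_+\le B\Lambda$. Declare a wire crowded if its pair $(z,h)$ has $\omega(z,h)>2\theta$. By (5), the expected number of such live wires is at most $2B\Lambda/K\lesssim\eta$.

For $v\in\Omega$, let $\mathrm{load}(v)$ be the sum of $\omega(z,h)$ over the pairs with $\omega(z,h)\le2\theta$ and $v\in\Omega_{z,h}$. Let $Z=\{v:\mathrm{load}(v)>8\theta\rho\}$, and let $U$ be the total load of $Z$. Lemma 4.2 gives
$$U\le2\theta\rho(\sigma+2|Z|)\le2\theta\rho\sigma+U/2,$$
so $U\le4\theta\rho\sigma$. Declare also the wires that end at a position of $Z$ crowded. The expected number of additional crowded live wires is at most $U/(4\sigma K)\lesssim1/K$.

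Finally, the expected number of live wires that are not crowded and end at a given position is at most $8\theta\rho/(4\sigma K)\lesssim K^{-3}$. Summing over the edges of $F$ gives $\lesssim\eta K$. Summing all the bounds over $i$ and $\beta$ proves the claim. □

A *chain* is a sequence $e_1,\dots,e_j$ of edges of $F$, with $1\le j\le J$, that satisfies two conditions. The sites that occur as ends of these edges are all distinct. For every $i<j$, the head of $e_i$ and the tail of $e_{i+1}$ are sites, and a wire goes from the first to the second.

A chain is *initial* if the tail of $e_1$ is the end site of a live wire that is not crowded and does not begin at a site of the chain. A chain is *terminal* if the head of $e_j$ is a site from which a wire leads to one of the following:

- a stop site;
- a site of the chain;
- the tail of an edge whose head is a light site of the chain.

Chains depend only on the keys, the test and the masks.

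**CLAIM 4.5.** *With probability at least $3/4$, all the counts below hold in the sense of $\lesssim$, for every $1\le j\le J$.*

| Objects | Number |
|---|---|
| wires | $K^4$ |
| live wires | $K$ |
| wires that end at stop sites | $K^3$ |
| chains with $j$ edges | $\eta^jK^4$ |
| initial chains with $j$ edges | $\eta^jK$ |
| terminal chains with $j$ edges | $\eta^jK^3$ |
| chains with $j$ edges that are both initial and terminal | $\eta^j$ |

**PROOF.** The number of open sites depends only on the keys, and its expectation is $|\mathcal O|/K$. So with probability $1-o(1)$ it is at most $K^3$. We count only outcomes with such keys. The first and third rows are then immediate, and the second holds in expectation by Claim 4.4.

Fix the keys and the test, and suppose that the states at $O(J)$ sites have been revealed. Let $a$ be an unrevealed site. The passive register of its state takes any given value with probability $O(K^{-2})$. By (∗), a wire from $a$ ends in a given column with probability $O(K^{-2})$. This bounds the probability that it ends at a given revealed site, or at the final site.

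Given the state at $a$, each of its at most two successors sits at a given unrevealed site with probability $O(K^{-2})$. So a wire goes from $a$ to a given unrevealed site with probability $O(K^{-4})$.

Now fix $j$ edges whose sites are distinct, and reveal the required connections one by one. The edges form a chain with probability $O(K^{-4(j-1)})$. Since $|F|\le\eta K^4$, the fourth row holds in expectation.

For initial chains, first reveal the two sites of a candidate wire. This determines whether it forms a pair with $e_1$ as in Claim 4.4(b). All sites of the chain other than its first tail are still unrevealed. So every further edge multiplies the expected count by $O(\eta)$, which gives the fifth row.

In both computations the last head is still unrevealed. Apart from the final site, the definition of a terminal chain names $O(K^3)$ sites, which are determined by the keys and the edges. So the chain is terminal with conditional probability $O(K^3\cdot K^{-4}+K^{-2})=O(K^{-1})$. This gives the last two rows in expectation. Now apply Markov's inequality to the $O(J)$ counts. □

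Consider a segment $W_0,e_1,W_1,\dots,e_j,W_j$ of a route. Break its edge sequence between $e_i$ and $e_{i+1}$ whenever the head of $e_i$ or the tail of $e_{i+1}$ is inner. The segment is a *witness* if $1\le j\le J$ and the following hold.

1. All the resulting parts are chains.
2. $W_0$ is live, and if the tail of $e_1$ is a site, then the first chain is initial.
3. Either $j=J$, or the segment is *stopped*. This means that the last chain is terminal, or that the head of $e_j$ is inner and $W_j$ ends at a stop site.

**CLAIM 4.6.** *Under the conclusions of Lemma 3.3 and Claim 4.4(a), every shortest route contains a witness.*

**PROOF.** In a shortest route, no site is the head of two edges, and the start site is not a head. By Lemma 3.3, some edge is not a loop. Renumber the route so that $e_1$ is the first such edge.

The wires up to $W_0$ form an open run, so $W_0$ is live. Hence it is not crowded, and it ends at a light site. Let $a$ be its beginning site. Then $a$ is open. It is the start site or the head of the preceding loop, so it is not the head of any $e_i$ with $i\ge1$.

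We extend the segment one edge at a time. We maintain conditions 1 and 2, and also that every tail that is a site is light. All of this holds for $j=1$.

Suppose that $j<J$ and that the segment is not stopped. Then $W_j$ does not end at a stop site. So $e_{j+1}$ exists, it is not a loop, and its tail is neither $a$ nor a heavy site. If $e_{j+1}$ begins a new part, then the conditions are preserved.

Otherwise, we use that the last chain is not terminal. The tail of $e_{j+1}$ is not a site of this chain. Its head is not a tail of this chain, since these tails are light. Its head is not an earlier head either, since the route is shortest. So $e_{j+1}$ extends the chain. □

We now count witnesses. Fix the keys, the test and the masks so that the conclusions of Lemma 3.3 and Claims 4.4(a) and 4.5 hold. This excludes probability at most $1/4+o(1)$. All hidden positions are now fixed, while the permutations $R_l$ are still independent and uniform.

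Cut a witness at every inner end of its edges, between the edge and the adjacent wire. This makes $s\le2J$ cuts and $s+1$ *pieces*. A piece is either a single wire, or a chain with its connecting wires and possibly one more wire at each end. For a given chain there are $O(1)$ choices of these wires.

The *type* of a witness records the layers of the cuts (including their networks), the number of edges in each piece, and whether the witness is stopped. There are $\lesssim1$ types.

Fix a type with $j$ edges in total. Let $A_i$ be the set of all possible $i$th pieces, regardless of whether their positions match at the cuts. The members of $A_0$ are live wires or come from initial chains. For a stopped type, the members of $A_s$ are wires that end at stop sites or come from terminal chains. These sets do not depend on the $R_l$. By Claim 4.5,
$$|\Omega|^{-s}\prod_{i=0}^s|A_i|\lesssim
\begin{cases}\eta^j&\text{if the type is stopped,}\\ \eta^JK=K^{-1}&\text{otherwise.}\end{cases}$$
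In both cases the bound is at most $\eta$.

Consider a cut in layer $l$. If the layer is even, then the cut is at a tail, and $R_l$ must map the hidden position of the preceding wire to the position of this tail. If the layer is odd, then the cut is at a head, and $R_l^{-1}$ must map the position of this head to the hidden position of the following wire.

Thus each layer is used in one direction only. The permutations $R_l$ of the even inner layers and $R_l^{-1}$ of the odd inner layers are independent and uniform in $\Gamma$, so Theorem 1.3(ii) applies. We have $b^{2s^2}\le b^{8J^2}=\eta^{-1/2}$. Hence, with probability $1-O(1/b)$, the number of witnesses of this type is $\lesssim\eta^{1/2}$. For large $C$ this is less than 1.

A union bound over the types costs $\lesssim1/b=K^{-4/m}$. So with conditional probability $1-o(1)$ there is no witness, and by Claim 4.6 there is no route. A route therefore exists with probability at most $1/4+o(1)$. This proves Lemma 4.3, and with it Theorem 1.1.

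**Remark.** Replacing every edge of $G$ by two opposite arcs changes the optimum by a factor of at most 2. So the threshold $n^{1/4-\varepsilon}$ also holds for directed Node-CA, unless NP = ZPP.

## 5. OPEN PROBLEMS

We have not determined the best exponent in the approximation ratio of Node-CA, and we do not claim that $1/4$ is tight. Our programs have $K^4$ states per step and give a gap of about $K$. Programs with a better relation between these two quantities may give a higher threshold.

Can Theorem 1.1 be proved under the assumption P ≠ NP? Within our approach this would need explicit versions of Lemmas 4.1 and 4.2, and an explicit small set of demands.

Finally, our demand pairs form a matching. Does the threshold $n^{1/4-\varepsilon}$ persist, for simple graphs, when the requirement is $k$ for all pairs in a given subset of nodes? For element-connectivity this case is in P [Nutov 2009].
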